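# RIPPLE WITHOUT A CEILING: RANK-ADAPTIVE MINIMAX RATES FOR VARIATIONAL NEGATIVE BINOMIAL FACTOR MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Factor models for single-cell counts are often fitted with many more factors than needed, in the hope that shrinkage makes the surplus harmless. For RIPPLE, a negative binomial factor model fitted by mean-field variational Bayes, the existing theory does not show this. With $n$ cells, $p$ genes and a fixed ceiling of $L$ factors, it bounds the squared error by a multiple of $L(n+p)\log(np)$. We prove an oracle inequality for the same objective, with no tempering and no added penalty. When $n\asymp p$, it gives the minimax rate $L^0(n+p)$, where $L^0$ is the true dimension, for every ceiling from $L^0$ up to $\min(n,p)$. At any aspect ratio it gives $L(n+p)$. These rates need a well-scaled factorization of the truth to be feasible, which for well-conditioned designs is automatic once the box on the scores is lifted. Under a fixed score box, we show that the logarithm can really occur. For bounded $L^0$, the strength that guarantees a true factor its own correlated selected factor falls from order $np$ to order $n+p$, and when $n\asymp p$ the number of selected factors stays bounded however high the ceiling is set.

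## 1 INTRODUCTION

RIPPLE (Anonymous, 2026) embeds a count matrix through a negative binomial (NB) factor model. The user supplies a ceiling $L$ on the number of factors, a prior scale is fitted for each factor, and a signal-to-noise rule selects the active ones. The main theorems of that paper say that the fitted signal has squared error $O(L(n+p)\log(np))$, and that no true factor is lost when all true factors are stronger than this error.

Two gaps separate these theorems from the way the method is used. (i) *The bound grows with the ceiling.* It is proved for fixed $L$, with constants that depend on $L$, and it says nothing when $L$ is of order $\min(n,p)$. (ii) *The bound carries a logarithm.* The entropy of the variational family contributes a term of order $(n+p)\log(np)$, which passes into the strength condition. Both gaps arise because the proof discards the Kullback–Leibler (KL) terms of the fitted factors.

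Other results address related estimators. *Likelihood methods* fix the rank or penalize it explicitly. Chen & Li (2022) obtain a log-free bound proportional to the fitted rank for canonical links, and choose the rank by refitting under an information criterion. Robin et al. (2019) adapt to the rank of a count model with a nuclear-norm penalty calibrated to the noise. Huang & Gu (2026) obtain row-wise guarantees at a given rank, optimal up to logarithms. *General variational theory* either tempers the likelihood, which gives rank adaptation up to logarithms (Alquier & Ridgway, 2020), or uses testing conditions with priors that penalize large models (Zhang & Gao, 2020; Ohn & Lin, 2024). RIPPLE does neither. *Gaussian analyses* come closest to the first gap. Nakajima et al. (2012) prove rank recovery for variational PCA using its closed-form solution. Mauri & Dunson (2026) allow a ceiling of order $n^{2/5}$ for a spectral empirical Bayes method with pervasive factors and spherical noise. The NB objective has no closed-form maximizer.

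We prove an oracle inequality for every near-maximizer of the RIPPLE objective (Theorem 1). It allows unknown dispersions, a true dimension that grows, and a truth that is only approximately of low rank. It yields selection guarantees at the scale $n+p$ and an upper bound on the number of selected factors (Theorem 2). Two propositions show what cannot be improved.

The proof has two ingredients. First, we keep the KL terms of the fit and show that they cancel the logarithmic terms of the comparison point, using a form of PAC-Bayesian localization (Catoni, 2007). Second, a change of measure at temperature one shows only that surplus factors gain nothing, whereas we need each of them to lose a definite amount. We get this margin from a volume-preserving shear of the variational law, built from the zero counts (Lemma 5). The margin plays the role of the Onsager term that naive mean field omits (Thouless et al., 1977; Ghorbani et al., 2019). It makes quantitative the observation of Wang & Stephens (2021) that variational rank selection is conservative.

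### 1.1 Notation

Write $N=n+p$ and $a=N/(n\wedge p)\ge2$, so that $a$ is bounded exactly when $n\asymp p$. The singular values of a matrix are $\sigma_1\ge\sigma_2\ge\cdots$. The projector $P_X^\perp$ removes the column span of $X$, and $x_+=\max(x,0)$.

## 2 THE RIPPLE MODEL

The counts $Y_{ij}$ are independent NB variables with means $e^{\eta^0_{ij}}$ and dispersions $e^{\xi^0_j}$. With $\theta=e^\xi$, the log-density is
$$f(y;\eta,\xi)=\sum_{k<y}\log\frac{\theta+k}{k+1}+y\eta-y\log(e^\eta+\theta)-\theta\log(1+e^\eta/\theta).\tag{1}$$
Given designs $X\in\mathbb R^{n\times H}$ and $V\in\mathbb R^{p\times G}$ and an offset $O$, RIPPLE fits
$$\eta=X\beta+\gamma V^\top+W\alpha+O\mathbf 1_p^\top,\qquad W\in\mathbb R^{n\times L},\quad \alpha\in\mathbb R^{L\times p}.$$
The priors are $W_{i\ell}\sim\mathcal N(0,1)$, $\alpha_{\ell j}\sim\mathcal N(0,\lambda_\ell^2)$, $\beta_{hj}\sim\mathcal N(0,\sigma_\beta^2)$ and $\xi_j\sim\mathcal N(\mu_\xi,\sigma_\xi^2)$, with $\mu_\xi$ bounded.

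**Objective.** Under the variational law $q$, the entries of $W,\alpha,\beta,\xi$ are independent Gaussians. The parameters $\gamma$ and $\lambda$ are point estimates. A configuration $\phi$ has value
$$\mathcal L(\phi)=\sum_{i,j}\mathbb E_q f(Y_{ij};\eta_{ij},\xi_j)-\sum_{\ell}\mathrm{KL}_\ell-\mathrm{KL}_\beta-\mathrm{KL}_\xi-\sum_\ell\log(1+\lambda_\ell^2)-\lambda_g\|(I-A)\mathbb E_qW\|_F^2.$$
Here $\mathrm{KL}_\ell$ is the divergence of $(W_{\cdot\ell},\alpha_{\ell\cdot})$ from its prior, and $A$ is the row-normalized adjacency matrix of a neighborhood graph.

**Feasible set.** We use the set $\Phi$ of Anonymous (2026).

- The means of $W,\alpha,\beta,\eta$ and the entries of $\gamma$ are bounded in absolute value by $C_W,C_\alpha,C_\beta,C_\eta,C_\gamma$. The means of $\xi$ lie in a fixed interval.
- The variances of $W,\alpha,\beta$ lie in $(0,s_{\max}^2]$ with $s_{\max}\ge1$, and those of $\xi$ in $(0,1/16]$.
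- The scales lie in $[0,\lambda_{\max}]$ with $\lambda_{\max}^2\ge C_\alpha^2+s_{\max}^2$. A row may be *collapsed*: then $\lambda_\ell=0$, $\alpha_{\ell\cdot}=0$, and its loading divergence is zero.

We also allow $C_W=\infty$.

**Active set and target.** Let $\widehat W,\widehat\alpha,\widehat\eta$ be the fitted means and $\widehat M=\widehat W\widehat\alpha$. Factor $\ell$ belongs to $\widehat{\mathcal S}$ if the empirical variance of $\widehat W_{\cdot\ell}$ exceeds $n^{-1}\sum_i\operatorname{Var}_qW_{i\ell}$, and $L_{\rm active}=|\widehat{\mathcal S}|$. For a set $\mathcal A$ of factors put $\widehat M_{\mathcal A}=\widehat W_{\cdot\mathcal A}\widehat\alpha_{\mathcal A\cdot}$. For any matrix $M$ put $M^\perp=P_X^\perp MP_V^\perp$. The identifiable signal is
$$M^{0\perp}=P_X^\perp\eta^0P_V^\perp=\sum_{k\le L^0}d_ku_kv_k^\top,$$
written in its singular value decomposition, and $d_k^2$ is the *strength* of factor $k$. Finally, $\widehat{\mathcal U}=\operatorname{span}\{P_X^\perp\widehat W_{\cdot\ell}:\ell\in\widehat{\mathcal S}\}$.

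## 3 THEORETICAL GUARANTEES

Assumptions 1–3 (§A.1) ask for bounded true parameters, $L\le n\wedge p$, $n\wedge p\gtrsim\log N$, and a fit within $\varepsilon_{\rm opt}$ of the supremum of $\mathcal L$. Constants $C,c>0$ depend only on $H$, $G$, the priors and the boxes other than $C_W$. In particular, **they do not depend on $L$**.

A *comparator* is a nonrandom $(\beta^*,\gamma^*,W^*,\alpha^*)$ with $0\le K\le L$ factors that lies in the boxes, together with its predictor $\eta^*$. Put $M^*=W^*\alpha^*$, $r=K+H+G$, and
$$\chi=\Big[\sum_{\ell\le K}\log\Big(1+\frac{\sqrt n\,\|\alpha^*_{\ell\cdot}\|}{\sqrt N}\Big)-\sum_{k\le K}\log\Big(1+\frac{\sigma_k(M^{*\perp})}{\sqrt N}\Big)\Big]_+ .$$
The number $\chi$ measures how wasteful the factorization is. It vanishes for the singular value decomposition of $M^{*\perp}$ with scores of norm $\sqrt n$. Define
$$R=\|\eta^*-\eta^0\|_F^2+N\big(r+\chi+\tfrac1n\|W^*\|_F^2\big)+\lambda_g\|(I-A)W^*\|_F^2+\varepsilon_{\rm opt},$$
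$$\bar R=\min\big\{R+LN,\ \ a\,(R+rN\log^2a)\big\}.$$

**Theorem 1** (oracle inequality for every ceiling)**.** *Under Assumptions 1–3, for every comparator, with probability at least $1-Ce^{-c(n\wedge p)}$,*
$$\|\widehat\eta-\eta^0\|_F^2+n\sum_j\mathbb E_q(\xi_j-\xi_j^0)^2\le C\bar R .$$
*In particular, $\|\widehat M^\perp-M^{0\perp}\|_F^2\le C\bar R$.*

The second term in $\bar R$ does not involve $L$. No rank condition is placed on $\eta^0$, since the comparator may trade approximation error against $K$. Taking the truth as the comparator gives explicit rates.

**Corollary 1** (rates)**.** *Let $\varepsilon_{\rm opt}\le N$. Constants may now also depend on the quantities assumed fixed or bounded.*

*(a) Suppose $C_W$ and $\lambda_g$ are fixed and the truth has a parametrization with $K\le L$ factors inside the boxes. Then one can take $R\le C(K+1)N\log(n\wedge p)$.*

*(b) If in addition $K=L^0$ and $\sqrt n\|\alpha^0_{k\cdot}\|\le Cd_k$ for all $k$, then one can take $R\le C(L^0+1)N$. The last condition holds whenever $d_{L^0}^2\ge cnp$.*

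*(c) Suppose instead that $C_W\ge\sqrt n$, $X^\top X\succeq cnI$ and $V^\top V\succeq cpI$. Suppose that the entries of $X,V,O$ and the number $\lambda_g\|I-A\|_{\rm op}^2$ are bounded, and that $C_\alpha,C_\beta,C_\gamma$ are large enough constants. Then one can take $R\le C(L^0+1)N$ for every truth with $L^0\le L$.*

*In cases (b) and (c), on the event of Theorem 1,*
$$\|\widehat\eta-\eta^0\|_F^2\le C\,(n+p)\,\min\big\{L,\ (L^0+1)\,a\log^2a\big\}.\tag{2}$$

Case (a) is the setting of Anonymous (2026), and it recovers their bound. Case (c) needs no strength, gap or incoherence condition. When $n\asymp p$, Eq. (2) says that fitting $n\wedge p$ factors achieves the minimax rate for rank $L^0$.

For selection, put $\rho=\bar R/N$. Let $E^2=C\rho N\min\{\rho^2,L^{3/2}\}$ for a large enough $C\ge1$, and let $k_0=\#\{k:d_k\ge2E\}$.

**Theorem 2** (selection for every ceiling)**.** *On the event of Theorem 1:*

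*(a) $k_0\le L_{\rm active}\le C\rho N/n$;*

*(b) $\sum_kd_k^2\operatorname{dist}^2(u_k,\widehat{\mathcal U})\le\|\widehat M_{\widehat{\mathcal S}}^\perp-M^{0\perp}\|_F^2\le E^2$;*

*(c) $\sum_{k>L^0}\sigma_k^2(\widehat M^\perp)\le C\rho N$;*

*(d) if $\eta^*=\eta^0$, there is an injection $\pi:\{1,\dots,k_0\}\to\widehat{\mathcal S}$ with $|\operatorname{corr}(u_k,\widehat W_{\cdot\pi(k)})|\ge\tau$ for all $k\le k_0$. The level $\tau>0$ depends only on the constants and on an upper bound for $\rho$.*

Consider cases (b) and (c) of Corollary 1 with $L^0$ bounded. If either $L$ or $a$ is bounded, so is $\rho$, and the results compare as follows.

| | Anonymous (2026) | This paper |
|---|---|---|
| Ceiling | fixed | up to $n\wedge p$ if $n\asymp p$ |
| Squared error | $N\log(np)$ | $N$ |
| $L_{\rm active}\ge L^0$ | $d_{L^0}^2\gg N\log(np)$ | $d_{L^0}^2\ge CN$ |
| Span recovery | $d_{L^0}^2\gg N\log(np)$ | $d_k^2\gg N$, factor by factor |
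| Counterpart at fixed correlation | $d_{L^0}^2\ge cnp$ | $d_k^2\ge CN$, factor by factor |
| Upper bound on $L_{\rm active}$ | $L$ | $C$ if $n\asymp p$ |

The next result applies standard arguments to the NB model. Its first part is the analogue of Proposition 1 of Chen & Li (2022).

**Proposition 1** (lower bounds)**.** *Suppose the dispersions are known.*

*(a) For $1\le K\le n\wedge p$, every estimator of $\eta^0$ has expected squared Frobenius error at least $cKN$ at some $\eta^0$ of rank at most $K$ with entries bounded by $C_\eta$.*

*(b) Let $n,p$ be even, the designs intercept-only, and $d^2=o(n)$. For every data-dependent subspace $\widetilde{\mathcal U}$ of bounded dimension, there are rank-one truths of strength $d^2$ with $\mathbb P\{\operatorname{dist}(u_1,\widetilde{\mathcal U})\le1/2\}\to0$.*

The strength scale in the table is therefore optimal when $p\lesssim n$. Some condition such as (b) or (c) of Corollary 1 is also necessary.

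**Proposition 2** (a fixed score box can force the logarithm)**.** *Let $n=p$ be even, $X=V=\mathbf 1$, $O=0$ and $\varepsilon_{\rm opt}\le N$. Fix $L$ and $C_W<\infty$. There are rank-one truths inside the boxes for which $\|\widehat M^\perp-M^{0\perp}\|_F^2\ge c'n\log n$ with probability tending to one, where $c'>0$ does not depend on $n$.*

The example is a factor carried by about $\log n$ cells.

## 4 DISCUSSION

When the numbers of cells and genes are comparable, RIPPLE adapts to the true dimension at the minimax rate from a single over-provisioned fit. Our proof uses the half-Cauchy term only through its sign and its size at the comparator. The adaptation comes from the mean-field restriction combined with fitted prior scales.

Three questions remain. (i) *Unbalanced matrices*: we do not know whether the factor $a\log^2a$ is needed. For bounded $L^0$, Eq. (2) still gives $\|\widehat\eta-\eta^0\|_F^2=o(np)$ at every ceiling when $n\wedge p\gg\sqrt N\log N$. (ii) *Growing dimension*: Theorem 1 is linear in $L^0$, but our ceiling-free bound for the selected part is cubic in it. (iii) *Computation*: the bounds hold for any optimization gap $\varepsilon_{\rm opt}$, but we do not bound the gap of any algorithm.

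## A THEORY

### A.1 Assumptions

**Assumption 1** (counts)**.** The $Y_{ij}$ are independent with log-densities $f(\cdot\,;\eta^0_{ij},\xi_j^0)$, where $|\eta^0_{ij}|\le C_\eta$ and $\xi_j^0$ lies in its box.

**Assumption 2** (dimensions and designs)**.** $1\le L\le n\wedge p$, and $n\wedge p\ge C_0\log N$ for a large enough constant $C_0$. The designs and offset are nonrandom, $X$ contains $\mathbf 1_n$, and $V$ contains $\mathbf 1_p$.

**Assumption 3** (estimator)**.** The fit $\widehat\phi\in\Phi$ satisfies $\mathcal L(\widehat\phi)\ge\sup_\Phi\mathcal L-\varepsilon_{\rm opt}$.

No stationarity condition is assumed, and the graph may depend on $Y$.

### A.2 Setting

The symbol $\mathbb E$ integrates over latent variables with $Y$ held fixed, and $\mathbb E_0$ integrates over $Y$. Put
$$\Lambda(\eta,\xi)=\sum_{i,j}\big[f(Y_{ij};\eta_{ij},\xi_j)-f(Y_{ij};\eta^0_{ij},\xi^0_j)\big].$$
For a law of $(\eta,\xi)$, write $\nu_{ij}=\operatorname{Var}\eta_{ij}$ and
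$$D=\|\mathbb E\eta-\eta^0\|_F^2+n\sum_j\mathbb E(\xi_j-\xi_j^0)^2 .$$
A law $q_\xi$ of $\xi$ is *admissible* if it has independent Gaussian coordinates with means in the box and variances at most $1/4$. The vector $\xi$ is always independent of the other latent variables. Let $\Pi$ be the product of the Cauchy laws with centers $\xi_j^0$ and scale $n^{-1/2}$.

**Spectral functionals.** Define
$$\psi(x)=\sqrt{1+x}-1,\qquad g(x)=\min\{N,(Nx)^{2/3}\},$$
$$\Gamma_k(F)=N\sum_{j\le k}\log\big(1+\sigma_j(F)/\sqrt N\big),\qquad \mathcal G(F)=\sum_jg(\sigma_j(F)).$$
Write $\Gamma$ when the first sum runs over all $j$, and $\Gamma^*=\Gamma(M^{*\perp})$. The function $\psi$ is concave and subadditive, and $1+x=(1+\psi(x))^2$.

We use two matrix inequalities.

- *Rotfel'd's inequality* (Thompson, 1976): $F\mapsto\sum_j\varphi(\sigma_j(F))$ is subadditive if $\varphi$ is concave and nondecreasing with $\varphi(0)=0$. Hence $\mathcal G$ is subadditive. So is $\Gamma_k$, by first projecting on the top $k$ left singular vectors of the sum.
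- *Horn's inequality* (Horn & Johnson, 1991, §3.3): if $\varphi(e^x)$ is convex and nondecreasing, then $\sum_{j\le k}\varphi(\sigma_j(Z_1Z_2Z_3))\le\sum_{j\le k}\varphi(\sigma_j(Z_1)\sigma_j(Z_2)\sigma_j(Z_3))$.

**Factors.** A *factor* is a random pair $(w,\alpha)\in\mathbb R^n\times\mathbb R^p$ with finite moments. Its *energy* and *cost* are
$$Q=\mathbb E\|w\|^2\,\mathbb E\|\alpha\|^2,\qquad \mathcal K=\min_{\sigma,\lambda>0}\mathrm{KL}\big(\text{law of }(w,\alpha)\,\big\|\,\mathcal N(0,\sigma^2I_n)\otimes\mathcal N(0,\lambda^2I_p)\big).$$
The minimum is at $\sigma^2=\mathbb E\|w\|^2/n$ and $\lambda^2=\mathbb E\|\alpha\|^2/p$. Both quantities are unchanged by $(w,\alpha)\mapsto(tw,\alpha/t)$. We may therefore *normalize* a factor so that $\mathbb E\|w\|^2=n$, and then $Q=np\lambda^2$.

A factor is *mean-field* if all its coordinates are independent Gaussians. Let $\bar s^2$ be the geometric mean of the variances of the $w_i$, and put $\kappa=\log\{\mathbb E\|w\|^2/(n\bar s^2)\}\ge0$. Define $\kappa'$ from $\alpha$ in the same way. The Gaussian KL formula and the arithmetic–geometric mean inequality give
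$$\mathcal K=\tfrac12(n\kappa+p\kappa'),\qquad \|\mathbb Ew\|^2\le n\bar s^2(e^\kappa-1)\le\kappa\,\mathbb E\|w\|^2,\tag{3}$$
and likewise for $\alpha$.

**The fit.** The fitted factors carry a subscript $\ell$, and $\mathcal K_\ell\le\mathrm{KL}_\ell$. Collapsed factors do not enter $\eta$. We set $\kappa_\ell=\kappa'_\ell=\mathcal K_\ell=Q_\ell=0$ for them and omit them from all factorizations. Put $s_{i\ell}^2=\operatorname{Var}_qW_{i\ell}$, $x_\ell=\|\widehat W_{\cdot\ell}\|\|\widehat\alpha_{\ell\cdot}\|$, and
$$J=\sum_{i,j}\psi(\nu_{ij}),\qquad \mathcal I=\sum_\ell\min(N,\mathrm{KL}_\ell),\qquad \Xi=R+D+J+\mathcal I,\qquad \zeta_k=kN\log\Big(2+\frac{\Xi}{kN}\Big).$$
The map $y\mapsto y\log(2+\Xi/y)$ is increasing, and $\zeta_r\le\delta\Xi+C_\delta rN$ for every $\delta>0$.

### A.3 Preliminary lemmas

**Lemma 1** (the likelihood)**.** *Let $|\bar\eta|\le C_\eta$, let $\xi_j$ be a coordinate of an admissible law, and let $Z$ be centered with variance $\nu$ and independent of $\xi_j$.*

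*(i) The function $f$ is concave in $\eta$, $|\partial_\xi^2f|\le y+3e^\eta$, and*
$$f(y;\eta+z,\xi)\ge f(y;\eta,\xi)+z\,\partial_\eta f(y;\eta,\xi)-(y+e^\xi)z^2/8.\tag{4}$$

*(ii) If $Z$ is a polynomial of degree at most two in independent Gaussians, then $\mathbb P(Z\ge0)\ge c$ and $\mathbb Ef(y;\bar\eta+Z,\xi_j)\le\mathbb Ef(y;\bar\eta,\xi_j)-c\psi(\nu)$.*

*(iii) Let $b_{ij}(\eta,\xi)=-\log\mathbb E_0\exp\{\frac12[f(Y_{ij};\eta,\xi)-f(Y_{ij};\eta^0_{ij},\xi_j^0)]\}$. Then*
$$\mathbb E\,b_{ij}(\bar\eta+Z,\xi_j)\ge c\big[(\bar\eta-\eta^0_{ij})^2+\mathbb E(\xi_j-\xi_j^0)^2\big]-C\nu .$$

*Proof.* (i) With $\mu=e^\eta$ we have $-\partial_\eta^2f=(y+\theta)\theta\mu/(\theta+\mu)^2\in[0,(y+\theta)/4]$. In Eq. (1), the second $\xi$-derivatives of $\log(\theta+k)$ and $\log(\theta+\mu)$ lie in $[0,1/4]$. That of $\theta\log(1+\mu/\theta)$ is
$$\theta\log(1+\mu/\theta)-\frac{\theta\mu}{\theta+\mu}-\frac{\theta\mu^2}{(\theta+\mu)^2},$$
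and each of these three terms lies in $[0,\mu]$.

(ii) Hypercontractivity gives $\mathbb EZ^4\le81\nu^2$ (Janson, 1997, Ch. 5). By the Paley–Zygmund inequality, $\mathbb P(Z^2\ge\nu/2)\ge c$. Hence $\mathbb EZ_+=\mathbb E|Z|/2\ge c\sqrt\nu$, and Cauchy–Schwarz gives $\mathbb P(Z\ge0)\ge c$.

On the event $|\xi_j-\mathbb E\xi_j|\le1$, the curvature is at least $c$ for $|\eta|\le C_\eta+1$ and every $y\ge0$. On this event $f(y;\bar\eta+z,\xi_j)$ lies at least $c\min(z^2,|z|)$ below its tangent at $\bar\eta$. Off the event it still lies below the tangent. The expected gap is thus at least $c\min(\nu,\sqrt\nu)\ge c\psi(\nu)$.

(iii) Let $\mathsf H^2=\sum_y(\sqrt{P(y)}-\sqrt{P_0(y)})^2$ for the two NB laws, so that $b_{ij}\ge\mathsf H^2/2$. On a compact parameter set, Cauchy–Schwarz shows that their first two moments differ by at most $C\mathsf H$. On that set $(\eta,\xi)$ is a Lipschitz function of those moments. So $b_{ij}\ge c[(\eta-\eta^0_{ij})^2+(\xi-\xi_j^0)^2]$ there.

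If $\nu\le1/2$, restrict the expectation to $|Z|\le1$ and $|\xi_j-\mathbb E\xi_j|\le1$, and use $(\bar\eta+Z-\eta^0_{ij})^2\ge(\bar\eta-\eta^0_{ij})^2/2-Z^2$. If $\nu>1/2$, the claimed lower bound is negative for large $C$. □

All the randomness of $Y$ enters through the next lemma.

**Lemma 2** (the good event)**.** *With probability at least $1-Ce^{-c(n\wedge p)}$, the following hold.*

*(i) Every row and column of $Y$ has average at most $C$ and a fraction at least $c$ of zeros.*

*(ii) $\Lambda(\eta^*,\xi^0)\ge-C(\|\eta^*-\eta^0\|_F^2+N)$.*

*(iii) Take any admissible $q_\xi$ and any family of at most $N$ independent factors with energies at most $e^{\sqrt N}$. Their laws may depend on $Y$. With $\eta=\eta^*+\sum_\ell w_\ell\alpha_\ell^\top$,*
$$\mathbb E\Lambda\le\sum_\ell\mathcal K_\ell+\mathrm{KL}(q_\xi\|\Pi)+CN.\tag{5}$$
*If also $|\mathbb E\eta_{ij}|\le C_\eta$ for all $i,j$, then*
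$$\mathbb E\Lambda\le2\sum_\ell\mathcal K_\ell+2\,\mathrm{KL}(q_\xi\|\Pi)-cD+C\sum_{i,j}\nu_{ij}+CN.\tag{6}$$

*Proof.* The counts are uniformly sub-exponential and $\mathbb P(Y_{ij}=0)\ge c$. Bernstein's inequality and a union bound give (i).

Each summand of $\Lambda(\eta^*,\xi^0)$ is affine in $Y_{ij}$, with slope at most $|\eta^*_{ij}-\eta^0_{ij}|$ in absolute value and mean at least $-C(\eta^*_{ij}-\eta^0_{ij})^2$. Bernstein's inequality gives (ii) with failure probability $e^{-cN}$.

For (iii), consider the grid of scales $np\lambda^2\in\{e^{k/\sqrt N}:k=0,\dots,2N\}$. A multiset of at most $N$ grid points defines a law $P$ of $(\eta,\xi)$: draw $w_\ell\sim\mathcal N(0,I_n)$, $\alpha_\ell\sim\mathcal N(0,\lambda_\ell^2I_p)$ and $\xi\sim\Pi$ independently. There are at most $2^{3N+1}$ such multisets. Both $\int e^\Lambda dP$ and $\int e^{\Lambda/2+\sum b_{ij}}dP$ have $\mathbb E_0$-mean one. By Markov's inequality, all these integrals are at most $e^{4N}$ with probability at least $1-4e^{-N}$.

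Now normalize the given factors and add independent $\mathcal N(0,(np)^{-1}I_p)$ noise to each $\alpha_\ell$. Convolving the reference Gaussian with the same noise shows, by data processing, that no cost increases. The mean $\mathbb E\eta$ is unchanged and $\sum\nu_{ij}$ grows by at most $N$. By Eq. (4) and (i), $\mathbb E\Lambda$ falls by at most $CN$. The energies now lie in $[1,e^{2\sqrt N}]$.

Round each optimal $\lambda_\ell^2$ up to the grid, by a factor $e^t$ with $0\le t\le N^{-1/2}$. This raises the divergence of that factor by $\frac p2(t+e^{-t}-1)\le1/4$. Finally apply the Donsker–Varadhan inequality $\int F\,dP'\le\mathrm{KL}(P'\|P)+\log\int e^FdP$. The choice $F=\Lambda$ gives Eq. (5). The choice $F=\Lambda/2+\sum b_{ij}$, with Lemma 1(iii), gives Eq. (6). □

From now until §A.6 we work on this event.

**Lemma 3** (a matrix as a sum of factors)**.** *For every $F\in\mathbb R^{n\times p}$ there are at most $n\wedge p$ independent mean-field factors, with energies at most $\|F\|_{\rm op}^2+4N$, whose sum $\widetilde F=\sum_kw_k\alpha_k^\top$ satisfies*
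$$\mathbb E\widetilde F=F,\qquad\sum_k\mathcal K_k\le\Gamma(F)+\mathcal G(F),\qquad\sum_{i,j}(1+Y_{ij})\operatorname{Var}\widetilde F_{ij}\le C\mathcal G(F).$$

*Proof.* For each singular triple $(x,u,v)$ with $x>0$, put $y=x^2/2+g(x)$. Take $w\sim\mathcal N(\sqrt y\,u,I_n)$ and $(y/x)\alpha\sim\mathcal N(\sqrt y\,v,I_p)$, so that $\mathbb Ew\alpha^\top=xuv^\top$. By concavity of the logarithm,
$$\mathcal K=\tfrac n2\log(1+\tfrac yn)+\tfrac p2\log(1+\tfrac yp)\le\tfrac N2\log(1+\tfrac{2y}N)\le N\log(1+x/\sqrt N)+g(x).$$
Next, $\operatorname{Var}(w_i\alpha_j)=(x/y)^2(yu_i^2+yv_j^2+1)$. Its sum over $i,j$ equals $Q-x^2$ and is at most $x^2N/y+x^2N^2/y^2\le4g(x)$. For $x\le\sqrt N$ the last step uses $y\ge g(x)$ and $g(x)^3=N^2x^2$. For $x>\sqrt N$ it uses $y\ge\max(N,x^2/2)$. Each term of the variance depends on at most one of $i$ and $j$. By Lemma 2(i), the weights $1+Y_{ij}$ therefore cost only a constant factor. □

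The next lemma says that large singular values of the fit must be paid for in divergence. It uses $J$ rather than $\sum\nu_{ij}$ because the variances $\nu_{ij}$ are not bounded when $L$ is large.

**Lemma 4** (cost controls singular values)**.** *Let $\mathcal A$ be a set of fitted factors, $k\ge1$ and $t\ge0$.*

*(i) $\sum_j\psi\big(\sum_\ell\bar s_\ell^2\,\mathbb E_q\alpha_{\ell j}^2\big)\le J/n$. Hence $\sum_\ell\bar s_\ell^2\,\mathbb E_q\|\alpha_{\ell\cdot}\|^2\le(1+J/n)^2$.*

*(ii) $\displaystyle\sum_{j\le k}\log\Big(1+\frac{\sigma_j^2(\widehat M_{\mathcal A})}{ne^t}\Big)\le\sum_{\ell\in\mathcal A}(\kappa_\ell-t)_++Ck\log\Big(2+\frac\Xi{kn}\Big)$.*

*(iii) Some $\mathcal A_1\subseteq\mathcal A$ with $|\mathcal A_1|\le2k$ has $\Gamma_k(\widehat M_{\mathcal A})\le\sum_{\ell\in\mathcal A_1}\mathcal K_\ell+C\zeta_k$.*

*Parts (i) and (ii) also hold with cells and genes exchanged.*

*Proof.* (i) We have $\nu_{ij}\ge\sum_\ell s_{i\ell}^2\mathbb E_q\alpha_{\ell j}^2$. For $c_\ell\ge0$, the map $y\mapsto\psi(\sum_\ell c_\ell e^{y_\ell})$ is convex, because $\log(1+\sum_\ell c_\ell e^{y_\ell})$ is. Apply Jensen's inequality over $i$ with $y_\ell=\log s^2_{i\ell}$, and sum over $j$. The second claim follows from the subadditivity of $\psi$.

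(ii) Write $(ne^t)^{-1/2}\widehat M_{\mathcal A}=Z_1Z_2Z_3$, where

- $Z_1$ has columns $\widehat W_{\cdot\ell}/(n\bar s_\ell^2e^{\kappa_\ell\vee t})^{1/2}$;
- $Z_2=\operatorname{diag}(e^{(\kappa_\ell-t)_+/2})\succeq I$;
- $Z_3$ has rows $\bar s_\ell\widehat\alpha_{\ell\cdot}$.

By Horn's inequality, the left side of (ii) is at most
$$\sum_{\ell\in\mathcal A}(\kappa_\ell-t)_++\sum_{j\le k}\log(1+\sigma_j^2(Z_1))+\sum_{j\le k}\log(1+\sigma_j^2(Z_3)).$$
By Eq. (3), $\|Z_1\|_F^2\le\sum_\ell\min(1,\kappa_\ell)\le2\mathcal I/n$. So the second sum is at most $k\log(1+2\mathcal I/(kn))$. Concavity of $\psi$ and (i) give
$$\operatorname{tr}\psi(Z_3^\top Z_3)\le\sum_j\psi\big((Z_3^\top Z_3)_{jj}\big)\le J/n.$$
Since $\log(1+x)=2\log(1+\psi(x))$, the third sum is at most $2k\log(1+J/(kn))$.

(iii) In (ii), take $t$ to be the $(k+1)$-th largest $\kappa_\ell$ in $\mathcal A$, or zero if $|\mathcal A|\le k$. Since $\log(1+x)\le t+\log(1+xe^{-t})$, the quantity $\sum_{j\le k}\log(1+\sigma_j^2(\widehat M_{\mathcal A})/n)$ is at most the sum of the $k$ largest $\kappa_\ell$ plus the remainder in (ii). Do the same for $\kappa'$, and let $\mathcal A_1$ be the union of the two index sets. Conclude with Eq. (3) and
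$$N\log(1+x/\sqrt N)\le\tfrac n2\log(1+x^2/n)+\tfrac p2\log(1+x^2/p)+N.\qquad\square$$

The last lemma is what removes the ceiling. Eq. (5) holds for all factor laws, and a mean-field law can be improved by making loadings depend on scores. Mean-field laws therefore satisfy Eq. (5) with room to spare.

**Lemma 5** (the mean-field margin)**.** *Let $n\ge p$ and $B\ge1$. In Lemma 2(iii), suppose that the factors are mean-field with energies at most $e^{\sqrt N}/2$, and that $|\mathbb E\eta_{ij}|\le C_\eta$. Then, for some $c_B>0$ depending only on $B$ and the constants,*
$$\mathbb E\Lambda\le\sum_\ell\mathcal K_\ell+\mathrm{KL}(q_\xi\|\Pi)+CN-c_B\sum_{\ell:\,\kappa_\ell\le B}\min(p,Q_\ell).$$
*For $p>n$ the same holds with $\kappa'_\ell$ in place of $\kappa_\ell$ and $n$ in place of $p$.*

*Proof.* Normalize the factors. In this proof $\ell$ ranges over those with $\kappa_\ell\le B$, and constants may depend on $B$.

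*The shear.* Let $s_{i\ell}^2=\operatorname{Var}w_{i\ell}$. We have $\sum_i\mathbb Ew_{i\ell}^2=n$ and $\sum_i(s_{i\ell}^2-\log s_{i\ell}^2)\le n(1+B)$, and both sums have positive terms. By Markov's inequality, the set
$$I_\ell=\{i:\ \mathbb Ew_{i\ell}^2\le4,\ \ s_{i\ell}^2\ge e^{-4(1+B)}\}$$
has at least $n/2$ elements. For $i\in I_\ell$ put $S_{i\ell}=\mathbf 1\{w_{i\ell}>0\}-\mathbb P(w_{i\ell}>0)$. This variable is centered and bounded by one. Both signs of $w_{i\ell}$ have probability at least $c$, so $S_{i\ell}w_{i\ell}\ge c|w_{i\ell}|$ pointwise.

For $0<\epsilon_\ell\le1/n$, replace $\alpha_{\ell j}$ by $\alpha_{\ell j}+\delta_{\ell j}$, where
$$\delta_{\ell j}=-\epsilon_\ell\sum_{i\in I_\ell}\mathbf 1\{Y_{ij}=0\}\,S_{i\ell}.$$
The factors remain independent of each other, and $\eta_{ij}$ changes by $U_{ij}=\sum_\ell w_{i\ell}\delta_{\ell j}$.

*Cost.* The map translates $\alpha_\ell$ by a function of $w_\ell$, so it preserves entropy. The shift is centered and independent of $\alpha_\ell$, with $\mathbb E\|\delta_\ell\|^2\le np\epsilon_\ell^2$. Keeping the old reference scale $\lambda_\ell$, the cost rises by at most $np\epsilon_\ell^2/(2\lambda_\ell^2)$. The energy rises by at most $p$.

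*First order.* For $i'\ne i$, the variable $S_{i'\ell}$ is centered and independent of $(\eta_{ij},\xi_j,w_{i\ell})$. Therefore
$$\mathbb E[U_{ij}\,\partial_\eta f(Y_{ij};\eta_{ij},\xi_j)]=\sum_\ell\epsilon_\ell\,\mathbf 1\{i\in I_\ell,\ Y_{ij}=0\}\ \mathbb E\Big[\frac{e^{\xi_j+\eta_{ij}}}{e^{\xi_j}+e^{\eta_{ij}}}\,S_{i\ell}w_{i\ell}\Big].$$
The integrand is nonnegative. The fraction is at least $c$ on the event $\{\eta_{ij}\ge\mathbb E\eta_{ij},\ \xi_j\ge\mathbb E\xi_j\}$, which has probability at least some $c_1>0$ by Lemma 1(ii). Since $s_{i\ell}$ is bounded below, $\mathbb P(|w_{i\ell}|\le c_2)\le c_1/2$ for a small $c_2$. Each expectation is thus at least $c$. By Lemma 2(i), the sum over $i,j$ is at least $cnp\sum_\ell\epsilon_\ell$.

*Second order.* We have $|\mathbb Ew_{i\ell}\delta_{\ell j}|\le2\epsilon_\ell$. Also $\mathbb Ew_{i\ell}^2\delta_{\ell j}^2\le n\epsilon_\ell^2\,\mathbb Ew_{i\ell}^2$, because every cross term contains an independent centered variable. Independence across $\ell$ gives
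$$\mathbb EU_{ij}^2\le4\Big(\sum_\ell\epsilon_\ell\Big)^2+n\sum_\ell\epsilon_\ell^2\,\mathbb Ew_{i\ell}^2 .$$
There are at most $N\le2n$ factors, so Cauchy–Schwarz and Lemma 2(i) give $\sum_{i,j}(1+Y_{ij})\mathbb EU_{ij}^2\le Cn^2p\sum_\ell\epsilon_\ell^2$.

*Conclusion.* By Eq. (4), the shear raises $\mathbb E\Lambda-\sum\mathcal K_\ell$ by at least
$$np\sum_\ell\big[c\,\epsilon_\ell-C(n+\lambda_\ell^{-2})\epsilon_\ell^2\big].$$
Take $\epsilon_\ell=c_3/(n+\lambda_\ell^{-2})$ with $c_3$ small. Since $Q_\ell=np\lambda_\ell^2$, factor $\ell$ then contributes at least $c\,pQ_\ell/(p+Q_\ell)\ge\frac c2\min(p,Q_\ell)$. Apply Eq. (5) to the sheared factors. For $p>n$, exchange scores and loadings throughout. □

### A.4 The oracle inequality

**Theorem 1** (restated in a stronger form)**.** *On the event of Lemma 2,*
$$D+J+\mathcal I\le C\bar R\qquad\text{and}\qquad\sum_\ell\mathrm{KL}_\ell\le\Gamma^*+C\bar R.\tag{7}$$

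*Proof.* *Step 1 (the basic inequality).* Build a configuration whose means are the comparator and $\xi^0$. Collapse the other $L-K$ factors and leave their scores at the prior. Put $n_h=1+\|X_{\cdot h}\|^2$, and choose the variances

- $(1+\|\alpha^*_{\ell\cdot}\|^2)^{-1}$ for $W_{i\ell}$;
- $1/n$ for $\alpha_{\ell j}$ and for $\xi_j$;
- $1/n_h$ for $\beta_{hj}$.

Set $\lambda_\ell^2=\|\alpha^*_{\ell\cdot}\|^2/p+1/n$. This configuration lies in $\Phi$, and its predictor has variance at most
$$\sum_h\frac{X_{ih}^2}{n_h}+\sum_{\ell\le K}\Big[\frac{(\alpha^*_{\ell j})^2}{1+\|\alpha^*_{\ell\cdot}\|^2}+\frac{(W^*_{i\ell})^2+1}n\Big].$$
By Lemmas 1(i) and 2(i)–(ii), its expected value of $\Lambda$ is at least $-CR$.

With $y_\ell=n\|\alpha^*_{\ell\cdot}\|^2$, its $\ell$-th factor has divergence at most
$$\tfrac12\|W^*_{\cdot\ell}\|^2+\tfrac n2\log(1+\tfrac{y_\ell}n)+\tfrac p2\log(1+\tfrac{y_\ell}p)\le\tfrac12\|W^*_{\cdot\ell}\|^2+N\log\big(1+\sqrt{y_\ell/N}\big)+N.$$
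By the definition of $\chi$, these sum to at most $\Gamma^*+CR$. Its $\beta$ and $\xi$ divergences sum to at most $\frac p2\sum_h\log n_h+\frac p2\log n+Cp$. Its remaining two penalties are at most $CR$.

The fit pays the same logarithms for $\beta$ and $\xi$. Put $J_j=\sum_i\psi(\nu_{ij})$. Then
$$n_h\operatorname{Var}_q\beta_{hj}\le s_{\max}^2+\sum_i\nu_{ij}\le s_{\max}^2(1+J_j)^2.$$
Jensen's inequality over $j$ gives $\mathrm{KL}_\beta\ge\frac p2\sum_h\log n_h-C\zeta_1$. For any admissible law,
$$\mathrm{KL}(q_\xi\|\Pi)=\sum_j\Big[-\tfrac12\log(n\operatorname{Var}\xi_j)+\mathbb E\log\big(1+n(\xi_j-\xi_j^0)^2\big)+O(1)\Big].\tag{8}$$
Jensen's inequality then gives $\mathrm{KL}_\xi\ge\mathrm{KL}(q_\xi\|\Pi)+\frac p2\log n-C\zeta_1$ for the fit.

Now use Assumption 3 and drop the fit's last two penalties, which are nonnegative. The terms in $\log n_h$ and $\log n$ cancel, leaving
$$\sum_\ell\mathrm{KL}_\ell+\mathrm{KL}(q_\xi\|\Pi)\le\mathbb E_q\Lambda+\Gamma^*+C(R+\zeta_1).\tag{9}$$

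*Step 2 (a first bound on the likelihood).* Put $\Delta=\widehat\eta-\eta^*$. Then $\|\Delta\|_F^2\le2(D+R)$, so $\Gamma_k(\Delta)\le C\zeta_k$ by Jensen's inequality. Also
$$\operatorname{rank}(\Delta-\widehat M)\le r,\qquad M^{*\perp}=(\widehat M-\Delta)^\perp.\tag{10}$$

By Lemma 1(ii), $\mathbb E_q\Lambda\le\mathbb E_q\Lambda(\widehat\eta,\xi)-cJ$. Add independent $\mathcal N(0,1/n)$ noise to each $\xi_j$. By Lemma 1(i) this lowers the last expectation by at most $CN$. The new law is admissible, and by Eq. (8) its divergence from $\Pi$ is at most $C\zeta_1$.

Next replace $\widehat\eta=\eta^*+\Delta$ by $\eta^*+\widetilde\Delta$, with $\widetilde\Delta$ from Lemma 3. By Eq. (4) this lowers the expectation by at most $C\mathcal G(\Delta)$. Eq. (6) now gives
$$\mathbb E_q\Lambda\le-c(D+J)+2\Gamma(\Delta)+C\mathcal G(\Delta)+C\zeta_1 .$$
For $\delta\in(0,1]$ we have $N\log(1+x/\sqrt N)\le\sqrt Nx\le\delta x^2+g(x)/\delta$. Hence $\Gamma(\Delta)\le\delta\|\Delta\|_F^2+\mathcal G(\Delta)/\delta$. Subadditivity and Eq. (10) give $\mathcal G(\Delta)\le rN+\sum_\ell g(x_\ell)$. Taking $\delta$ small and using Eq. (9), we find a constant $C_1\ge1$ with
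$$\sum_\ell\mathrm{KL}_\ell+c(D+J)\le\Gamma^*+C_1\sum_\ell g(x_\ell)+C(R+\zeta_1).\tag{11}$$

*Step 3 (reduction to the cheap factors).* The rest of the proof is symmetric in cells and genes, so assume $n\ge p$. Then $N=ap\le2n$. Fix $B=8C_1$ and put
$$\Omega=\sum_{\ell:\,\kappa_\ell\le B}\min(p,Q_\ell),\qquad\Xi_1=R+a\Omega .$$
We claim that
$$C_1g(x_\ell)\le\tfrac12\mathrm{KL}_\ell+Ca\min(p,Q_\ell)\,\mathbf 1\{\kappa_\ell\le B\}.\tag{12}$$
If $\kappa_\ell>B$, then $\mathrm{KL}_\ell\ge NB/4=2C_1N$, and Eq. (12) follows from $g\le N$. Otherwise Eq. (3) gives $x_\ell^2\le Q_\ell\kappa_\ell\kappa'_\ell$, so
$$g(x_\ell)^3\le N^2x_\ell^2\le2\,(n\kappa_\ell)(p\kappa_\ell')\,aQ_\ell\le2\,\mathrm{KL}_\ell^2\,aQ_\ell .$$
Young's inequality and $g\le ap$ then give Eq. (12).

By Eq. (10) and Lemma 4(iii), some set $\mathcal T_0$ of at most $2r$ factors satisfies
$$\Gamma^*\le\Gamma_r(\widehat M)+\Gamma_r(\Delta)\le\sum_{\ell\in\mathcal T_0}\mathrm{KL}_\ell+C\zeta_r .$$
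Insert this in Eq. (11). Use $g\le N$ on $\mathcal T_0$ and Eq. (12) off it. The divergences in $\mathcal T_0$ cancel, and
$$\tfrac12\sum_{\ell\notin\mathcal T_0}\mathrm{KL}_\ell+c(D+J)\le C(\Xi_1+\zeta_r).$$
Since $\mathcal I\le2rN+\sum_{\ell\notin\mathcal T_0}\mathrm{KL}_\ell$, this gives $\Xi\le C(\Xi_1+\zeta_r)$. The term $\zeta_r\le\delta\Xi+C_\delta rN$ can be absorbed, so $\Xi\le C\Xi_1$ and $\zeta_r\le C\Xi_1$. The last display and Eq. (12) then give $\sum_\ell g(x_\ell)\le C\Xi_1$. Returning to Eq. (11), we have
$$\Xi\le C\Xi_1,\qquad\sum_\ell\mathrm{KL}_\ell\le\Gamma^*+C\Xi_1.\tag{13}$$

Because $a\Omega\le LN$, we have $\Xi_1\le R+LN$. It remains to show that $\Xi_1\le Ca(R+rN\log^2a)$. If $R>np$, this follows from $LN\le2np$. So assume $R\le np$, which gives $\Xi_1\le3np$.

*Step 4 (the margin).* Put $z=\log\{a\Xi_1/(rN)\}$, so that $\log2\le z\le C\log N$. For $k\ge r$, Eq. (13) gives $\log(2+\Xi/(kp))\le Cz$.

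For a threshold $t$ with $B\le t\le C\log^2N$, define
$$\mathcal T=\{\ell:\kappa_\ell\wedge\kappa'_\ell>t\},\qquad k(t)=|\mathcal T|,\qquad F=\Delta-\widehat M_{\mathcal T^c}.$$
By Eq. (10), $F$ has rank at most $k(t)+r$.

Split $\mathcal T^c$ into the factors with $\kappa_\ell\le t$ and the others, which have $\kappa_\ell'\le t$. Apply Lemma 4(ii) to the first group and its exchanged form to the second. Since $\Gamma_k(M)\le kNt/2+\Gamma_k(e^{-t/2}M)$, subadditivity gives
$$\Gamma_k(F)\le\tfrac12kNt+CkNz\qquad(k\ge r).\tag{14}$$

Replace $\beta$ and the factors in $\mathcal T$ by their means. By concavity this does not lower $\mathbb E_q\Lambda$, and the predictor becomes $\eta^*+F+\sum_{\ell\notin\mathcal T}W_{\cdot\ell}\alpha_{\ell\cdot}$. Then replace $F$ by the $\widetilde F$ of Lemma 3, which loses at most $C\mathcal G(F)\le C(k(t)+r)N$.

Lemma 5 applies to the result. The predictor has mean $\widehat\eta$, and there are at most $L+p\le N$ mean-field factors. Lemma 4(i) gives $Q_\ell\le e^tN^C$ for $\ell\notin\mathcal T$. Hence $\|F\|_{\rm op}$ and all the energies are at most $e^{C\log^2N}\le e^{\sqrt N}/2$. Every factor counted in $\Omega$ lies outside $\mathcal T$. Combining Lemma 5 with Eq. (9), the costs outside $\mathcal T$ and $\mathrm{KL}(q_\xi\|\Pi)$ cancel:
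$$c\,\Omega+\sum_{\ell\in\mathcal T}\mathcal K_\ell\le\Gamma^*+\Gamma_{k(t)+r}(F)+CR+C(k(t)+r)Nz.\tag{15}$$

Next, $M^{*\perp}=(\widehat M_{\mathcal T}-F)^\perp$. By Lemma 4(iii) and Eq. (14), some $\mathcal T_1\subseteq\mathcal T$ with $|\mathcal T_1|\le2r$ satisfies
$$\Gamma^*\le\sum_{\ell\in\mathcal T_1}\mathcal K_\ell+CrN(t+z).$$
Since $\mathcal K_\ell\ge\frac N2(\kappa_\ell\wedge\kappa_\ell')$, for every $\omega>0$ we also have
$$\sum_{\ell\in\mathcal T\setminus\mathcal T_1}\mathcal K_\ell\ge\tfrac N2\big[(k(t)-2r)\,t+(k(t+\omega)-2r)\,\omega\big].$$
Insert these two bounds and Eq. (14) in Eq. (15). The terms $\frac12k(t)Nt$ cancel, and
$$c\,\Omega+\tfrac12N\omega\,k(t+\omega)\le CR+CrN(t+\omega+z)+C_2Nz\,k(t),\tag{16}$$
with constants free of $t$ and $\omega$.

*Step 5 (choosing the threshold).* Take $\omega=4C_2z$. Every factor counted by $k(B)$ has $\mathrm{KL}_\ell\ge N$, so $k(B)\le\mathcal I/N\le Cre^z$. Run through $t=B,\ B+\omega,\ B+2\omega,\dots$. The count can halve at most $Cz$ times before it falls to $r$. So some $t\le Cz^2$ has either $k(t+\omega)\ge k(t)/2$ or $k(t)\le r$.

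In the first case the last term of Eq. (16) is absorbed on the left. In the second it is at most $C_2rNz$. Either way $\Omega\le C(R+rNz^2)$, and so
$$\Xi_1\le Ca(R+rNz^2).$$
Finally, $z\le2\log a+[\log\{\Xi_1/(arN)\}]_+$, and $[\log x]_+^2\le\delta x+C_\delta$. Absorbing once more gives $\Xi_1\le Ca(R+rN\log^2a)$. With Eq. (13), this proves Eq. (7).

The bound on $\widehat M^\perp-M^{0\perp}=(\widehat\eta-\eta^0)^\perp$ follows because projections do not increase the Frobenius norm. □

*Proof of Corollary 1.* In (a) and (b), use the given parametrization as the comparator. Then $\|W^*\|_F^2\le nKC_W^2$, and the graph term is at most $4\lambda_gnKC_W^2$. In (a), $\chi\le K\log(1+C_\alpha\sqrt{n\wedge p})$. In (b), comparing the two sums in $\chi$ term by term gives $\chi\le CK$.

For (c), put $Z=\eta^0-O\mathbf 1_p^\top$ and $U=[u_1,\dots,u_{L^0}]$, and take
$$\beta^*=(X^\top X)^{-1}X^\top Z,\quad\gamma^*=P_X^\perp ZV(V^\top V)^{-1},\quad W^*=\sqrt n\,U,\quad\alpha^*=U^\top M^{0\perp}/\sqrt n .$$
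Then $\eta^*=\eta^0$ and $\chi=0$. The projectors on the column spans of $X$ and $V$ have entries $O(1/n)$ and $O(1/p)$. So $\beta^*$, $\gamma^*$ and $M^{0\perp}$ have bounded entries, and $|\alpha^*_{kj}|\le\|M^{0\perp}_{\cdot j}\|/\sqrt n\le C$. Also $|W^*_{ik}|\le\sqrt n$, so the comparator is feasible. Since $\|W^*\|_F^2=nL^0$, the bound on $R$ follows. □

### A.5 Selection

*Proof of Theorem 2.* Let $\mathcal H=\{\ell:\mathrm{KL}_\ell>N\}$ if $\rho^2\le L^{3/2}$, and let $\mathcal H$ contain all factors otherwise. In the first case $|\mathcal H|\le\mathcal I/N\le C\rho$. In both cases $|\mathcal H|^{3/2}\le C\min\{\rho^2,L^{3/2}\}$.

*Factors outside $\mathcal H$.* These occur only in the first case. Let $\mathcal A\subseteq\mathcal H^c$ and suppose $n\ge p$, the other case being symmetric. Then $\kappa_\ell\le4$ on $\mathcal A$. Eq. (3) and Lemma 4(i) give
$$\|\widehat M_{\mathcal A}\|_F^2\le\sum_{\ell\in\mathcal A}\frac{\|\widehat W_{\cdot\ell}\|^2}{\bar s_\ell^2}\ \sum_{\ell\in\mathcal A}\bar s_\ell^2\|\widehat\alpha_{\ell\cdot}\|^2\le C\mathcal I\,(1+J/n)^2\le C\rho^3N.$$

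*Unselected factors in $\mathcal H$.* Let $\mathcal A=\mathcal H\setminus\widehat{\mathcal S}$. Since $X$ contains $\mathbf 1_n$, the selection rule gives $\|P_X^\perp\widehat W_{\cdot\ell}\|^2\le\sum_is_{i\ell}^2$ on $\mathcal A$. The number $y_{ij}=\sum_{\ell\in\mathcal A}s_{i\ell}^2\widehat\alpha_{\ell j}^2$ is at most $\min(\nu_{ij},C|\mathcal H|)$. Since $y\le\psi(y)(2+\sqrt y)$, Cauchy–Schwarz gives
$$\|\widehat M_{\mathcal A}^\perp\|_F^2\le|\mathcal H|\sum_{i,j}y_{ij}\le C|\mathcal H|^{3/2}J .$$

Put $\mathcal B=\mathcal H\cap\widehat{\mathcal S}$. These two bounds and Eq. (7) show that
$$\|\widehat M^\perp_{\widehat{\mathcal S}}-M^{0\perp}\|_F\le E,\qquad\|\widehat M^\perp_{\mathcal B}-M^{0\perp}\|_F\le E.\tag{17}$$

(a) By Weyl's inequality, $\widehat M^\perp_{\widehat{\mathcal S}}$ has rank at least $k_0$, which gives the lower bound. A selected factor has $\|\widehat W_{\cdot\ell}\|^2>\sum_is_{i\ell}^2$, so its score divergence is at least $\frac n2\log2$. Hence $L_{\rm active}\le3\mathcal I/n$.

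(b), (c) These follow from the error bounds as in Anonymous (2026). If $P$ projects on $\widehat{\mathcal U}$, then $(I-P)\widehat M^\perp_{\widehat{\mathcal S}}=0$. So
$$\sum_kd_k^2\|(I-P)u_k\|^2=\|(I-P)(M^{0\perp}-\widehat M^\perp_{\widehat{\mathcal S}})\|_F^2,$$
and Eq. (17) gives (b). Part (c) is Theorem 1 combined with the Eckart–Young theorem.

(d) Constants may now depend on an upper bound for $\rho$. Both $L^0\le K\le\rho$ and $|\mathcal B|$ are bounded. Assume $k_0\ge1$, and let $U_0$ and $V_0$ hold the first $k_0$ left and right singular vectors of $M^{0\perp}$. By Eq. (17), $U_0^\top\widehat M_{\mathcal B}V_0$ is within $d_{k_0}/2$ of $\operatorname{diag}(d_1,\dots,d_{k_0})$ in operator norm. Its determinant is therefore at least $2^{-k_0}\prod_{k\le k_0}d_k$ in absolute value.

By the Cauchy–Binet formula, some $\mathcal B_0\subseteq\mathcal B$ of size $k_0$ has
$$|\det(U_0^\top\widehat W_{\cdot\mathcal B_0})|\ |\det(\widehat\alpha_{\mathcal B_0\cdot}V_0)|\ge c\prod_{k\le k_0}d_k .$$
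Let $\mathsf C$ be the matrix with entries $\operatorname{corr}(u_k,\widehat W_{\cdot\ell})$ for $k\le k_0$ and $\ell\in\mathcal B_0$. Each $u_k$ is orthogonal to $\mathbf 1_n$, and centering does not increase norms. With Hadamard's inequality for the second determinant, the left side is at most $|\det\mathsf C|\prod_{\ell\in\mathcal B_0}x_\ell$.

Lemma 4(iii), applied to each single factor, and Eq. (7) give
$$\sum_{\ell\in\mathcal B_0}N\log(1+x_\ell/\sqrt N)\le\sum_\ell\mathrm{KL}_\ell+CN\le N\sum_{k\le L^0}\log(1+d_k/\sqrt N)+CN.$$
We have $d_k\ge\sqrt N$ for $k\le k_0$ and $d_k\le C\sqrt N$ for $k>k_0$. Hence $\prod_{\ell\in\mathcal B_0}x_\ell\le C\prod_{k\le k_0}d_k$, and so $|\det\mathsf C|\ge c$. Some term in the permutation expansion of $\det\mathsf C$ is then at least $c/k_0!$ in absolute value. Correlations are bounded by one, so each entry in that term is at least as large. □

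### A.6 Lower bounds

*Proof of Proposition 1.* For bounded predictors and equal dispersions, the KL divergence between the laws of $Y$ at $\eta$ and $\eta'$ is at most $C\|\eta-\eta'\|_F^2$.

(a) Assume $n\ge p$, the other case being symmetric. Take $K$ disjoint blocks of $m=\lfloor p/K\rfloor$ genes. On each pair of a cell and a block, let $\eta^0$ equal $\pm\delta/\sqrt m$ with a common sign, and let it vanish elsewhere. The rank is at most $K$. Flipping one of the $nK$ signs moves $\eta^0$ by squared distance $4\delta^2$ and has divergence at most $C\delta^2$. For a small constant $\delta$, Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk at least $cnK$.

(b) Fix a vector $v$ with entries $\pm p^{-1/2}$ that sum to zero. Let $u=(\varsigma,-\varsigma)/\sqrt n$ with $\varsigma$ uniform on $\{\pm1\}^{n/2}$, and let $\eta^0=d\,uv^\top$. Let $P_1$ be the joint law of $(u,Y)$. Let $P_0$ be the law under which $Y$ is drawn at $\eta=0$, independently of $u$. Then $\mathrm{KL}(P_1\|P_0)\le Cd^2$.

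Suppose $\dim\widetilde{\mathcal U}\le m$. The event $\operatorname{dist}(u,\widetilde{\mathcal U})\le1/2$ forces $u$ to have squared inner product at least $3/(4m)$ with some vector of an orthonormal basis of $\widetilde{\mathcal U}$. By Hoeffding's inequality its $P_0$-probability is at most $2me^{-cn/m}$. By data processing, its $P_1$-probability is at most $(Cd^2+\log2)/(cn/m-\log2m)$, which tends to zero. Some value of $u$ does no better than this average. □

*Proof of Proposition 2.* Let $b=\min\{1,C_W,C_\alpha,\sqrt{C_\eta}\}$ and $m=\lfloor\delta\log n\rfloor$. Let $W^0$ be a single column with $m$ entries $b$, $m$ entries $-b$, and zeros elsewhere. Let $\alpha^0$ have entries $\pm b$ that sum to zero. Then $\eta^0=W^0\alpha^0=M^{0\perp}$ and $d_1^2=2b^4mn$.

Apply Eq. (7) with the zero comparator, for which $\Gamma^*=0$. For large $n$,
$$J+\sum_\ell\mathrm{KL}_\ell\le C\delta\,n\log n,$$
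with $C$ free of $\delta$. Since $\mathrm{KL}_\ell\ge-\frac n2(1+\log\bar s_\ell^2)$, we get $\bar s_\ell^{-1}\le2n^{C\delta}$. Lemma 4(i) then gives $\|\widehat\alpha_{\ell\cdot}\|\le Cn^{C\delta}\log n$. The score box gives $|u_1^\top\widehat W_{\cdot\ell}|\le C_W\sqrt{2m}$.

For a small constant $\delta$, it follows that $|u_1^\top\widehat Mv_1|=o(\sqrt{mn})=o(d_1)$. Therefore
$$\|\widehat M^\perp-M^{0\perp}\|_F\ge d_1-|u_1^\top\widehat Mv_1|=(1-o(1))\,d_1,$$
and $d_1^2\asymp n\log n$. □

### A.7 Scope

(i) *Exact selection.* Theorem 2 bounds $L_{\rm active}$ on both sides, but it does not assert that $L_{\rm active}=L^0$.

(ii) *The estimator.* The results concern near-maximizers of $\mathcal L$ over $\Phi$ with exact expectations. The stop-gradient optimizer used in practice and the optional batch random effect are not analyzed.

(iii) *Constants.* All constants are worst cases over the boxes. They are not numerical thresholds for a given dataset.
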